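# A short proof of subgeometric ergodicity for higher-order autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meitz and Saikkonen (2022) proved subexponential and polynomial ergodicity for higher-order nonlinear autoregressions that approach a unit root process far from the origin. We give a short proof of both of their theorems. When the state is measured in a weighted maximum norm, its size after one step satisfies a pathwise scalar inequality in which the autoregressive order no longer appears. Each theorem then follows from one Taylor expansion and the general drift criterion for Markov chains. No earlier result on first-order autoregressions is used. The argument also weakens the assumptions on the regression function and on the moments of the errors.

**JEL classification:** C22

**Keywords:** Nonlinear autoregression, subgeometric ergodicity, drift condition, maximum norm.

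## 1 Introduction

The usual way to show that a nonlinear time series model has a stationary solution is to write it as a Markov chain and verify a drift condition. One then obtains

$$
\lim_{n\to\infty} r(n)\,\|P^n(x;\cdot)-\pi\|_{TV}=0, \tag{1}
$$

where $P^n$ is the $n$-step transition kernel and $\pi$ is the stationary distribution. The chain is geometrically ergodic if $r(n)=e^{cn}$ is possible for some $c>0$. Slower rates, such as $e^{cn^\gamma}$ with $0<\gamma<1$ or a power of $n$, are called subgeometric.

Subgeometric rates arise when mean reversion is weak far from the origin. The basic example has IID errors and takes the form

$$
y_t=g(y_{t-1})+\varepsilon_t,\qquad |g(u)|\le |u|-r|u|^{1-\rho}\quad\text{for large }|u|, \tag{2}
$$

with $r>0$ and $0<\rho\le2$. Meitz and Saikkonen (2022), henceforth MS, extended the theory of this model to an arbitrary order $p$. Their Theorem 2 gives subexponential or geometric rates, and their Theorem 3 gives polynomial rates. The aim of this paper is to prove these two theorems more simply.

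In the coordinates used by MS, the state has two parts. One is a scalar that follows (2) up to a remainder. The other is a vector of lags that follows a stable linear recursion driven by that scalar. MS add a test function for the first part to a test function for the second. The summands must then be estimated separately and the cross terms absorbed, which takes several steps and case distinctions for each theorem. The estimates for the scalar part are taken from the first-order literature.

We use the *maximum* of the sizes of the two parts. If the lags receive a small enough weight, their size after one step is at most a fixed fraction of the current maximum. They therefore matter only when the error is comparable to the state itself. The remainder can also be compared directly with the maximum. Lemma 1 turns these observations into one pathwise inequality, which serves for both theorems and for all $p\ge1$.

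Model (2) has been studied by Tuominen and Tweedie (1994), Veretennikov (2000), Fort and Moulines (2003), Douc, Fort, Moulines, and Soulier (2004), and Klokov and Veretennikov (2004). The proofs in MS rely on Lemma 3 of Fort and Moulines (2003) and on the proof of Theorem 3.3 of Douc et al. (2004). The closest later work we know is Meitz and Saikkonen (2023), which allows ARCH errors and replaces the former lemma by an inequality of Fefferman and Shapiro. It keeps the additive test function and treats polynomial rates with $\rho<2$, finite error variance, and no remainder.

Several of our ingredients are borrowed. The coordinates are those of MS. Weighted maximum norms were used to prove geometric ergodicity of threshold autoregressions by Chan and Tong (1985); see also An and Huang (1996). Expanding a power of a process with small drift goes back to Lamperti (1963), and Menshikov, Popov, and Wade (2017) give a modern account. The exponential test function and its exponent come from Douc et al. (2004). Our contribution is the comparison in Lemma 1 and the short route from it to the two theorems.

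Section 2 states the drift criterion, Section 3 the model, and Section 4 the results. Section 5 gives two examples and Section 6 concludes. The Appendix contains the proofs.

We write $\vee$ and $\wedge$ for maximum and minimum, $|\cdot|$ for the Euclidean norm, and $\mathbf 1\{\cdot\}$ for an indicator. The letter $C$ denotes a finite constant whose value may change.

## 2 Markov chains and subgeometric ergodicity

Let $X_t$ be a Markov chain on $\mathbb R^p$ with kernel $P$, and write $PW(x)=E[W(X_1)\mid X_0=x]$. For a measurable $f\ge1$ and a signed measure $\mu$, put $\|\mu\|_f=\sup_{|f_0|\le f}|\mu(f_0)|$. We call the chain **$(f,r)$-ergodic** if it has a stationary distribution $\pi$ with $\pi(f)<\infty$ and

$$
\lim_{n\to\infty}r(n)\,\|P^n(x;\cdot)-\pi\|_f=0\qquad\text{for every }x\in\mathbb R^p .
$$

MS ask for this only for $\pi$-almost every $x$. The property is preserved if $f$ is replaced by any measurable $f_1$ with $1\le f_1\le Cf$.

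**Condition D.** The function $W:\mathbb R^p\to[1,\infty)$ is measurable and tends to infinity as $|x|\to\infty$. Both $W$ and $PW$ are bounded on compact sets, and

$$
PW(x)\le W(x)-\phi(W(x))\qquad\text{for all sufficiently large }|x|. \tag{3}
$$

**Theorem 1** (Meyn and Tweedie, 2009; Jarner and Roberts, 2002; Douc et al., 2004). *Let the chain be $\psi$-irreducible and aperiodic, and let every compact set be petite. Suppose Condition D holds with one of the following functions $\phi$, where $c>0$.*

*(i) If $\phi(v)=cv$, the chain is $(W,e^{c'n})$-ergodic for some $c'>0$.*

*(ii) If $\phi(v)=cv/(\ln v)^\alpha$ with $\alpha>0$, the chain is $(W^\delta,\exp\{kn^{1/(1+\alpha)}\})$-ergodic for all $\delta\in(0,1)$ and $0<k<(1-\delta)\{c(1+\alpha)\}^{1/(1+\alpha)}$.*

*(iii) If $\phi(v)=cv^\alpha$ with $\alpha\in(0,1)$, the chain is $(W^{1-\delta(1-\alpha)},n^{\delta-1})$-ergodic for all $\delta\in[1,1/(1-\alpha)]$.*

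Part (i) follows from Theorem 15.0.1 of Meyn and Tweedie (2009), part (ii) from Theorem 2.8 and Section 2.3 of Douc et al. (2004), and part (iii) from Theorem 3.6 of Jarner and Roberts (2002). These sources use the inequality $PW\le W-\phi(W)+C\mathbf 1\{x\in B\}$, with $B$ petite and $W$ bounded on $B$. Condition D gives this with $B$ a large closed ball. In (ii), one first replaces $\phi$ on an initial interval by a tangent line, so that it is positive, increasing, and concave on $[1,\infty)$.

Theorem 1 is the general criterion from which MS also start. It is the only ergodic theorem we use.

## 3 Model and assumptions

Fix $p\ge1$ and real numbers $\pi_1,\dots,\pi_{p-1}$, and let $\boldsymbol y_t=(y_t,\dots,y_{t-p+1})$. The model of MS is

$$
u_t=u_{t-1}+\tilde g(\boldsymbol y_{t-1})+\varepsilon_t,\qquad u_t=y_t-\pi_1y_{t-1}-\dots-\pi_{p-1}y_{t-p+1}. \tag{4}
$$

For $x=(x_1,\dots,x_p)$ define

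$$
u(x)=x_1-\pi_1x_2-\dots-\pi_{p-1}x_p,\qquad w(x)=(x_2,\dots,x_p),\qquad \bar g(x)=u(x)+\tilde g(x).
$$

When $p=1$, all terms involving $w$ are omitted.

**Assumption 1.**

(i) The polynomial $1-\pi_1z-\dots-\pi_{p-1}z^{p-1}$ has no zeros with $|z|\le1$.

(ii) The function $\tilde g$ is measurable and bounded on compact sets. There are constants $r,M_0,K_0>0$ and $\rho\in(0,2]$, and a function $g:\mathbb R\to\mathbb R$, such that

$$
\bar g(x)-g(u(x))=o(|x|^{1-\rho})\qquad\text{as }|x|\to\infty, \tag{5}
$$

$$
|g(u)|\le |u|-r|u|^{1-\rho}\ \text{ for }|u|\ge M_0,\qquad |g(u)|\le K_0\ \text{ for }|u|\le M_0. \tag{6}
$$

This assumption is implied by the hypotheses of each theorem of MS. They require the remainder in (5) to be $o(|x|^{1-d})$, with $d=\rho/(\kappa_0\wedge(2-\rho))$ in their Theorem 2 and $d=\rho/(s_0\wedge1)$ in their Theorem 3. The constants $\kappa_0$ and $s_0$ are defined below, and $d\ge\rho$ in both cases. For $p=1$, they take $g=\bar g$, so that the remainder vanishes. They also require $|g(u)|\to\infty$ as $|u|\to\infty$, which we do not need.

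The conditions on the errors are those of MS.

**Assumption 2.** The errors $\varepsilon_t$ are IID and independent of $\boldsymbol y_0$. They have a Lebesgue density $\gamma$ with a positive lower bound on each compact set. In addition, one of the following holds:

(a) $E[\varepsilon_1]=0$ and $E[\exp\{\beta_0|\varepsilon_1|^{\kappa_0}\}]<\infty$ for some $\beta_0>0$ and $\kappa_0\in(0,1]$;

(b) $E|\varepsilon_1|^{s_0}<\infty$ for some $s_0>\rho$, and $E[\varepsilon_1]=0$ if $\rho\ge1$.

## 4 Results

Let $\Pi$ be the $(p-1)\times(p-1)$ companion matrix with first row $(\pi_1,\dots,\pi_{p-1})$, and let $\iota=(1,0,\dots,0)\in\mathbb R^{p-1}$. Given $\boldsymbol y_0=x$, model (4) reads

$$
u(\boldsymbol y_1)=\bar g(x)+\varepsilon_1,\qquad w(\boldsymbol y_1)=\Pi w(x)+u(x)\iota. \tag{7}
$$

By Assumption 1(i), the spectral radius of $\Pi$ is less than one. Hence there are $\eta\in(0,1)$ and a norm $\|\cdot\|_*$ with $\|\Pi w\|_*\le\eta\|w\|_*$ for all $w$. For example, take $\|w\|_*=\sum_{j\ge0}\eta^{-j}|\Pi^jw|$ with $\eta$ above the spectral radius. Fix any such norm, and choose $\lambda,\theta\in(0,1)$ with $\eta+\lambda\|\iota\|_*<\theta$. Our test functions depend only on

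$$
\|x\|=|u(x)|\vee\lambda\|w(x)\|_*. \tag{8}
$$

This is a norm on $\mathbb R^p$, because $x\mapsto(u(x),w(x))$ is a linear bijection. For $p=1$, take $\|x\|=|x|$ and $\theta=1/2$.

Define the scalar function

$$
G(z)=(1+z)\vee(-z)\vee\theta,\qquad z\in\mathbb R.
$$

It is continuous and positive, and

$$
G(z)=1+z\ \text{ near }z=0,\qquad |G(z)-1|\le|z|\ \text{ for all }z. \tag{9}
$$

**Lemma 1.** *Let Assumption 1 hold and fix $\bar r\in(0,r)$. Given $\boldsymbol y_0=x$, put*

$$
R=\|x\|,\qquad a=R-\bar rR^{1-\rho},\qquad 
\xi=\begin{cases}\varepsilon_1&\text{if }\bar g(x)\ge0,\\-\varepsilon_1&\text{if }\bar g(x)<0.\end{cases}
$$

*For all sufficiently large $R$ we have $a\ge1$ and, whatever the value of $\varepsilon_1$,*

$$
\|\boldsymbol y_1\|\le a\,G(\xi/a). \tag{10}
$$

Unless the error is of order $R$, the right side of (10) equals $R-\bar rR^{1-\rho}+\xi$. The norm is thus bounded by one step of a scalar random walk with inward drift.

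The next lemma is routine and supplies the remaining hypotheses of Theorem 1.

**Lemma 2.** *Under Assumptions 1 and 2, the chain $\boldsymbol y_t$ is Lebesgue-irreducible and aperiodic, and every compact set is petite.*

### 4.1 Subexponential case

Put $\kappa=\kappa_0\wedge(2-\rho)$. The norm of convergence in MS is defined by

$$
V(x)=\tfrac12\exp\{b_1|u(x)|^\kappa\}+\tfrac12\exp\{b_2\|w(x)\|_*^\kappa\}
$$

for $p\ge2$, and by $V(x)=\exp\{b_1|x|^\kappa\}$ for $p=1$.

**Theorem 2.** *Let Assumptions 1 and 2(a) hold with $\rho<2$. For every sufficiently small $b_1\in(0,\beta_0)$, and with $b_2=\lambda^\kappa b_1$, there is $c>0$ such that the following hold.*

*(i) If $\rho>\kappa_0$, then $\boldsymbol y_t$ is $(V^\delta,\exp\{kn^{\kappa/\rho}\})$-ergodic for all $\delta\in(0,1)$ and $0<k<(1-\delta)(c\rho/\kappa)^{\kappa/\rho}$.*

*(ii) If $\rho\le\kappa_0$, then $\boldsymbol y_t$ is $(V,e^{cn})$-ergodic.*

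This contains Theorem 2 of MS, where $\kappa$ is called $b_3$ and part (ii) is stated for $\rho=\kappa_0$. Since $\pi(V^\delta)<\infty$, the stationary distribution has moments of every order, which is the corollary they draw.

### 4.2 Polynomial case

Here MS use, for some $s_1>0$,

$$
V(x)=1+|u(x)|^{s_0}+s_1\|w(x)\|_*^{s_0-\rho}.
$$

**Theorem 3.** *Let Assumptions 1 and 2(b) hold. If $\rho=2$, assume also that $(s_0-1)E[\varepsilon_1^2]<2r$. Then, for every $\delta\in[1,s_0/\rho]$, the chain $\boldsymbol y_t$ is $(f,n^{\delta-1})$-ergodic with*

$$
f(x)=1+|x|^{s_0-\delta\rho}.
$$

*The same holds with $f=V^{1-\delta\rho/s_0}$, for any $s_1>0$.*

This contains Theorem 3 of MS, whose additional condition for $\rho=2$ is equivalent to ours. They further require $s_0=2$ or $s_0\ge4$ when $1\le\rho<2$, and $s_0\ge4$ when $\rho=2$. For $1\le\rho<2$ and zero remainder, the range $2<s_0<4$ was added by Meitz and Saikkonen (2023).

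Taking $\delta=1$ shows that $\pi$ has a finite moment of order $s_0-\rho$. This is the corollary to Theorem 3 in MS, and it now needs no separate proof.

## 5 Illustrative examples

Assumption 1(i) is in force in both examples.

### 5.1 Example with a slowly vanishing remainder

For $\nu>0$, consider

$$
u_t=u_{t-1}-\nu\tanh(u_{t-1})+\frac1{\ln(2+|\boldsymbol y_{t-1}|)}+\varepsilon_t .
$$

Assumption 1(ii) holds with $g(u)=u-\nu\tanh u$, $\rho=1$, and any $r<\nu$. Under Assumption 2(a) with $\kappa_0<1$, Theorem 2 gives the rate $\exp\{kn^{\kappa_0}\}$. For $p\ge2$, the remainder condition of MS fails for every choice of $g$, as one sees on the hyperplane $u(x)=0$. Under Assumption 2(b), Theorem 3 gives the total variation rate $n^{s_0-1}$ for any $s_0>1$, so errors with infinite variance are allowed.

The remainder cannot be allowed to be merely $O(|x|^{1-\rho})$. The random walk, with $p=1$ and $\tilde g=0$, would then satisfy Assumption 1 with $g(u)=(1-r|u|^{-\rho})u$ for large $|u|$, but it has no stationary distribution.

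### 5.2 Example with a time-varying slope

Consider the following model from MS, with $r_0>0$ and $N(0,\sigma^2)$ errors:

$$
u_t=\Bigl(1-\frac{r_0}{1+u_{t-1}^2}\Bigr)u_{t-1}+\varepsilon_t .
$$

Here $\rho=2$ and any $r<r_0$ is admissible. If $2r_0>\sigma^2$, Theorem 3 gives (1) with $r(n)=n^\beta$ for all $0<\beta<r_0/\sigma^2-1/2$. The restriction $s_0\ge4$ in MS requires $2r_0>3\sigma^2$.

## 6 Conclusions

A weighted maximum norm reduces the autoregressions of MS to a scalar inequality. Both of their ergodicity theorems and the accompanying moment results follow from it by elementary estimates, under weaker assumptions. We have not considered conditionally heteroskedastic errors, for which the scale of the error would also depend on the state.

## Appendix

Expectations are conditional on $\boldsymbol y_0=x$, and $R$, $a$, and $\xi$ are as in Lemma 1. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $R\to\infty$, uniformly over $\|x\|=R$. Note that $a/R\to1$, and that $\|\cdot\|$ and $|\cdot|$ are equivalent norms.

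**Proof of Lemma 1.** The derivative of $\chi(v)=v-rv^{1-\rho}$ tends to one as $v\to\infty$. Hence $\chi$ tends to infinity and is increasing on $[M,\infty)$ for some $M\ge M_0$. By (6),

$$
|g(u)|\le\chi(R)\ \text{ if }M\le|u|\le R,\qquad |g(u)|\le K_0\vee M\ \text{ if }|u|\le M.
$$

Since $|u(x)|\le R$, it follows that $|g(u(x))|\le\chi(R)$ for large $R$. By (5) and $\bar r<r$, for large $R$,

$$
|\bar g(x)|\le R-rR^{1-\rho}+o(R^{1-\rho})\le a.
$$

The two equations in (7) now give, for large $R$,

$$
|u(\boldsymbol y_1)|=\bigl||\bar g(x)|+\xi\bigr|\le(a+\xi)\vee(-\xi),\qquad
\lambda\|w(\boldsymbol y_1)\|_*\le(\eta+\lambda\|\iota\|_*)R\le\theta a.
$$

The maximum of the two bounds is $aG(\xi/a)$. ∎

**Proof of Lemma 2.** Write the model as $y_t=m(\boldsymbol y_{t-1})+\varepsilon_t$, where $m$ is bounded on compact sets. Given $\boldsymbol y_0=x$, the vector $\boldsymbol y_p=(y_p,\dots,y_1)$ has density

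$$
\prod_{j=1}^p\gamma\bigl(y_j-m(\boldsymbol y_{j-1})\bigr).
$$

This has a positive lower bound when $x$ and $\boldsymbol y_p$ range over compact sets. Every compact set is therefore small, and hence petite.

It also follows that $P^n(x;A)>0$ for every $x$, every $n\ge p$, and every $A$ of positive Lebesgue measure. This gives irreducibility. It further shows that $P^p(x;\cdot)$ and $P^{p+1}(x;\cdot)$ are never mutually singular, which excludes a period greater than one. ∎

It remains to verify Condition D. We use $W(x)=\exp\{b\|x\|^\kappa\}$ with $0<b\le\beta_0/2$ for Theorem 2, and $W(x)=1+\|x\|^{s_0}$ for Theorem 3. For $x$ in a compact set, (7) gives $\|\boldsymbol y_1\|\le C+|\varepsilon_1|$. By Assumption 2, $PW$ is then bounded on compact sets in both cases. So only (3) needs proof.

**Proof of Theorem 2.** Let $H(z)=G(z)^\kappa-1$. Since $0<\kappa\le1$, (9) implies that, for all $z$,

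$$
H(z)\le|z|^\kappa,\qquad |H(z)|\le|z|,\qquad H(z)\le\kappa z+Cz^2 .
$$

The first bound uses $(1+|z|)^\kappa\le1+|z|^\kappa$, and the second uses $|v^\kappa-1|\le|v-1|$ for $v\ge0$. The third follows from concavity of $(1+z)^\kappa$ near zero, and from the second bound away from zero.

Fix $\bar r\in(0,r)$ and put $Y=a^\kappa H(\xi/a)$. Lemma 1 says that $\|\boldsymbol y_1\|^\kappa\le a^\kappa+Y$ for large $R$. As $E[\xi]=0$, the three bounds give

$$
Y\le|\varepsilon_1|^\kappa,\qquad |Y|\le a^{\kappa-1}|\varepsilon_1|,\qquad E[Y]\le Ca^{\kappa-2}.
$$

Let $K=\tfrac12E[\varepsilon_1^2\exp\{\beta_0|\varepsilon_1|^\kappa/2\}]$, which is finite because $\kappa\le\kappa_0$. Taylor's inequality $e^v\le1+v+\tfrac12v^2e^{v\vee0}$ yields

$$
E[e^{bY}]\le1+Cba^{\kappa-2}+Kb^2a^{2\kappa-2}\le1+(Kb^2+o(1))R^{\kappa-\rho},
$$

where the last step uses $\rho<2$ and $2\kappa-2\le\kappa-\rho$. By concavity, $a^\kappa\le R^\kappa-\kappa\bar rR^{\kappa-\rho}$. Therefore

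$$
\frac{PW(x)}{W(x)}\le e^{b(a^\kappa-R^\kappa)}E[e^{bY}]\le\exp\bigl\{-(b\kappa\bar r-Kb^2+o(1))R^{\kappa-\rho}\bigr\}.
$$

For any $b\le\beta_0/2$ with $0<b<\kappa\bar r/K$, there is thus $c_0>0$ such that

$$
PW(x)\le W(x)\exp\{-c_0R^{\kappa-\rho}\}\qquad\text{for large }R. \tag{11}
$$

If $\rho\le\kappa_0$, then $\kappa=\kappa_0\ge\rho$. Hence (11) gives $PW\le e^{-c_0}W$ for large $R$, and Theorem 1(i) applies.

If $\rho>\kappa_0$, then $\alpha=\rho/\kappa-1>0$ and $R^{\kappa-\rho}=b^\alpha(\ln W(x))^{-\alpha}\to0$. Since $e^{-v}\le1-v/2$ on $[0,1]$, (11) gives (3) with $\phi(v)=cv/(\ln v)^\alpha$ and $c=c_0b^\alpha/2$. Theorem 1(ii) applies with $1+\alpha=\rho/\kappa$.

Finally, take $b_1=b$ and $b_2=\lambda^\kappa b$. Then $W$ is the larger of the two exponentials whose average is $V$, and $W=V$ when $p=1$. Thus $V\le W$, and both conclusions pass from $W$ to $V$. ∎

**Proof of Theorem 3.** Write $s=s_0$ and define

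$$
h(z)=G(z)^s-1-sz\,\mathbf 1\{\rho\ge1\},\qquad \ell=\tfrac12s(s-1)\,\mathbf 1\{\rho=2\}.
$$

Near zero, $G(z)=1+z$. So, as $z\to0$, we have $h(z)=O(|z|)$ if $\rho<1$, and $h(z)=\tfrac12s(s-1)z^2+O(|z|^3)$ if $\rho\ge1$. In either case,

$$
h(z)/|z|^\rho\to\ell\qquad\text{as }z\to0.
$$

The function $h$ is continuous. It is $O(|z|^s)$ as $|z|\to\infty$, by (9) and because the linear term is present only when $s>1$. Hence $|h(z)|\le C(|z|^\rho+|z|^s)$ for all $z$. As $s>\rho$, for $a\ge1$ we obtain

$$
a^\rho|h(\xi/a)|\le C(|\varepsilon_1|^\rho+|\varepsilon_1|^s),
$$

and the right side is integrable. Dominated convergence, applied to each of the two choices $\xi=\pm\varepsilon_1$, gives

$$
a^\rho E[h(\xi/a)]\to L:=\ell\,E|\varepsilon_1|^\rho .
$$

The hypotheses ensure that $L<sr$. Choose $\bar r\in(0,r)$ with $L<s\bar r$. By Lemma 1, and since $E[\xi]=0$ whenever $\rho\ge1$,

$$
E\|\boldsymbol y_1\|^s\le a^s\bigl(1+E[h(\xi/a)]\bigr)=a^s+(L+o(1))a^{s-\rho}=R^s-(s\bar r-L+o(1))R^{s-\rho}.
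$$

The last step uses $a^s=R^s-(s\bar r+o(1))R^{s-\rho}$.

Thus $W=1+\|x\|^s$ satisfies (3) with $\phi(v)=cv^{1-\rho/s}$ for some $c>0$. By Theorem 1(iii), the chain is $(W^{1-\delta\rho/s},n^{\delta-1})$-ergodic for all $\delta\in[1,s/\rho]$. Both assertions follow, because $1+|x|^{s-\delta\rho}\le CW(x)^{1-\delta\rho/s}$ and $V\le CW$. ∎
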